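# RESTARTED BRIDGES: GLOBALLY OPTIMAL CONTROL OF INTERACTING PARTICLES AT EVERY NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least-action models with pairwise potentials are used to infer how interacting cells move between snapshots. The action is nonconvex in general, and existing solvers then guarantee at best a stationary point. We determine the complexity of finding its global minimum. Let $\beta=\|W\|_\infty/(2\nu)$ be the ratio of interaction strength to noise. Restarting a sampled Schrödinger bridge iteration finds an $\varepsilon$-optimal solution in time $\mathrm{poly}(N)\,(2+\beta/\varepsilon)^{O(1+\beta^2)}$ on instances of size $N$, for every bounded interaction and in every dimension. For positive-definite interactions the exponent drops to $O(1+\beta)$. Under the randomized Exponential Time Hypothesis, both exponents are optimal up to constant factors. For bounded transport costs we reduce the dependence on $1/\varepsilon$ in the static problem to polylogarithmic, which covers entropic Gromov–Wasserstein alignment of arbitrary finite metric spaces. Finally, for compactly supported marginals, one frozen Brownian bridge per pair of cells recovers the optimal action at a dimension-free rate.

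## 1 INTRODUCTION

Single-cell experiments observe a population at a few times and do not follow individual cells. Optimal transport (OT) and Schrödinger bridges fill the gaps by minimizing an action (Schiebinger et al., 2019; Tong et al., 2024). For independent cells this problem is convex, so a converged solver returns the dynamics that the model specifies.

Interactions change this. Constructive CytoBridge (CCB; Anonymous, 2027) shows that a pairwise potential turns endpoint matching into an entropy-regularized quadratic OT problem, whose coefficients depend on the conditional paths. CCB alternates between the plan and a Gaussian family of paths. It proves that the plan updates converge to a KKT point, which is a global minimizer when the objective is convex.

However, convexity can fail for ordinary potentials. A Gaussian or regularized Coulomb repulsion contributes a concave term to the action, and the noiseless static problem contains quadratic assignment. A stationary point may therefore describe quite different dynamics from the least-action solution. The question is whether noise makes the global problem tractable even when it is far too weak to make it convex.

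We show that it does, and we find the exact order of the price. Our main contributions are:

- We prove that a sampled bridge iteration approaches **every** stationary point with a probability that is polynomial in the accuracy and independent of the dimension, marginals and external potential (Theorem 1).
- We show that the optimal exponent of $1/\varepsilon$ for global minimization is $\Theta(\beta^2)$ for bounded interactions and $\Theta(\beta)$ for positive-definite ones (Theorems 3 and 4). The lower bounds assume the randomized Exponential Time Hypothesis.
- For bounded costs, we remove conditional-path optimization and compute the optimal action from samples in time $d\,\varepsilon^{-O(1)}$, with an exponent independent of the noise (Theorems 2 and 5, Corollary 2).

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Solvers for interacting bridges.** Wasserstein Lagrangian Flows (Neklyudov et al., 2024), GSBM (Liu et al., 2024) and CCB optimize actions with potentials by local updates. Eldesoukey et al. (2026) give a Sinkhorn-type scheme for interactions in the drift. Fictitious play approaches the equilibria of potential mean-field games (Cardaliaguet & Hadikhanloo, 2017), and Lambert et al. (2005) use sampled best responses for optimization. These methods seek solutions of the optimality conditions. We bound the probability of reaching a prescribed solution.

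**Quadratic optimal transport.** Entropic Gromov–Wasserstein alignment (Peyré et al., 2016) is a special case of our static problem. For squared Euclidean distortion, Rioux et al. (2024) prove global convergence in a convex regime and stationarity outside it, and Zhang et al. (2024) prove an $n^{-1/2}$ sampling rate. Ryner et al. (2023) solve the unregularized problem globally in low dimension. For arbitrary bounded coefficients, Arora et al. (2002) approximate quadratic assignment additively in time $n^{O(\log n/\varepsilon^2)}$. To our knowledge, neither a fully polynomial scheme at arbitrary fixed regularization nor a matching lower bound was known.

**Dense mean-field models.** Jain et al. (2018) approximate dense Ising free energies in time exponential in a power of $1/\varepsilon$. The closest positive result is by Koehler et al. (2022), who sample Ising models with boundedly many outlying eigenvalues in polynomial time. Their setting has no transport constraints, but the eigenvalue count in Theorem 5 comes from this line of work. We also borrow sampling from an unknown solution (Lipton et al., 2003), summing prediction losses by the entropy chain rule (Yang & Barron, 1999), and grouping a formula into few large variables (Pătraşcu & Williams, 2010).

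### 2.2 The Interacting Action

Let $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$ and $\nu>0$. Let $V(x)$ and $W(x,y)=W(y,x)$ be bounded and measurable. Write $\mathbb B^z$ for the Brownian bridge with endpoints $z$ and diffusion coefficient $\sqrt{2\nu}$, and set

$$R_0=\int\mathbb B^z\,(\mu_0\otimes\mu_1)(dz),\qquad c(\omega)=\frac{|\omega_1-\omega_0|^2}{4\nu}-\frac1{2\nu}\int_0^1V(\omega_t)\,dt,$$

$$K(\omega,\omega')=\frac1{2\nu}\int_0^1W(\omega_t,\omega'_t)\,dt.$$

We write $P(f)=\int f\,dP$ and extend $K$ bilinearly to signed measures. By Proposition 1 of CCB, the action is, up to a constant, $2\nu$ times

$$F(P)=\mathrm{KL}(P|R_0)+P(c)-\tfrac12K(P,P),\qquad P\in\mathcal C,\tag{1}$$

where $\mathcal C$ is the set of path laws with endpoint marginals $\mu_0,\mu_1$. This is the **dynamic problem**. Its conditional paths are unrestricted.

### 2.3 Static Quadratic OT and Best Responses

The **static problem** is (1) on pairs $(i,j)$, with $R_0=a\otimes b$ and $\mathcal C$ the set of plans with positive marginals $a,b$:

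$$F(P)=\sum_{ij}P_{ij}\log\frac{P_{ij}}{a_ib_j}+\sum_{ij}c_{ij}P_{ij}-\frac12\sum_{ijkl}K_{ij,kl}P_{ij}P_{kl}.\tag{2}$$

This is equation (6) of CCB divided by $2\nu$.

In both problems $K$ is symmetric and $|K|\le\beta$. We call $K$ *positive definite* if $K(\xi,\xi)\ge0$ for every finite signed measure $\xi$. Gaussian and regularized Coulomb repulsions give such kernels.

The *response* to a measure $L$ is

$$S(L)=\operatorname*{arg\,min}_{P\in\mathcal C}\ \{\mathrm{KL}(P|R_0)+P(c)-K(L,P)\}.\tag{3}$$

This is a convex problem without interaction. In the static case it is one matrix scaling. We call $P$ *stationary* if $S(P)=P$. For (2), these are the KKT points in Proposition 2 of CCB. Global minimizers exist and are stationary (Appendix A.1).

## 3 METHODOLOGY OF RESTARTED BRIDGES

### 3.1 Sampled Responses with Doubling Batches

A run of length $k$ starts from the noninteracting bridge $Q_0=S(0)$. For $s=0,\dots,k-1$ it does the following:

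1. Draw $2^s$ independent samples from $Q_s$, and let $L_s$ be their empirical measure.
2. Set $Q_{s+1}=S(L_s)$.

The algorithm makes independent runs and keeps the output $Q_k$ of least action. Its analysis starts from the case in which a batch comes from a stationary point.

**Proposition 1 (One sampled response).** Let $P^\star$ be stationary and $\gamma=2\beta^2$. If $K$ is positive definite and $P^\star$ is a global minimizer, one may instead take $\gamma=\beta/2$. Then $\mathrm{KL}(P^\star|S(0))\le\gamma$. If $L$ is the empirical measure of $t$ independent draws from $P^\star$, then

$$\mathbb E\,\mathrm{KL}(P^\star|S(L))\le\frac\gamma t,\qquad \mathbb E\,\big(F(S(L))-F(P^\star)\big)_+\le\frac{(4+\beta)\gamma}{t}.$$

The proof is in Appendix A.1.

### 3.2 Reaching Every Stationary Point

The algorithm cannot draw from $P^\star$. Suppose, though, that its last batch of size $t$ resembles such a draw. The next response is then within relative entropy about $\gamma/t$ of $P^\star$, so making the next $2t$ samples resemble $P^\star$ costs only $2\gamma$ nats. Every halving of the error has the same price.

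**Theorem 1 (Polynomial hitting probability).** Let $P^\star$ and $\gamma$ be as in Proposition 1. For every $k\ge1$, each of the events

$$\mathrm{KL}(P^\star|Q_k)\le4\gamma2^{-k},\qquad F(Q_k)\le F(P^\star)+4(4+\beta)\gamma2^{-k}$$

has probability at least $\frac14e^{-4\gamma k}$.

The point $P^\star$ need not be isolated or stable. The theorem therefore also limits the size of the landscape.

**Corollary 1 (Number of distinct solutions).** A family of stationary points with pairwise $L^1$ distances greater than $2\delta$ has at most $4(2+32\beta^2/\delta^2)^{12\beta^2}$ members.

Appendix A.2 proves both statements.

### 3.3 Freezing the Conditional Paths

For a fixed finite dataset, the plan and the conditional paths depend on each other. As the dataset grows, the plan alone can do the work of both, by selecting among many unoptimized paths.

**Theorem 2 (One Brownian bridge per pair).** Suppose $|c|\le B$ on paths with endpoints in the supports of $\mu_0,\mu_1$. For $n\ge2$, draw $x_1,\dots,x_n\sim\mu_0$ and $y_1,\dots,y_n\sim\mu_1$ independently. For each pair, draw one independent Brownian bridge $\omega_{ij}$ from $x_i$ to $y_j$. Let $\widehat F$ be (2) with uniform weights, $c_{ij}=c(\omega_{ij})$ and $K_{ij,kl}=K(\omega_{ij},\omega_{kl})$. With probability at least $1-1/n$,

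$$|\min\widehat F-\min F|\le e^{O(1+B+\beta)}\Big(\frac{\log n}{n}\Big)^{1/3}.$$

On the same event, let $L$ be the empirical measure of $\lceil(n/\log n)^{1/3}\rceil$ paths drawn from a minimizer of $\widehat F$. Then $\mathbb E_LF(S(L))-\min F$ obeys the same bound.

The proof is in Appendix A.3.

## 4 COMPLEXITY OF GLOBAL OPTIMIZATION

A static instance has *size* $N$ if the numbers of rows and columns, $\|c\|_\infty$ and the reciprocals of the weights are all at most $N$. A dynamic instance of size $N$ has finitely supported marginals satisfying the same bounds on support sizes and weights, with $d\le N$ and $|x_i-y_j|^2/\nu\le N$. Its potentials are accessed by evaluation.

Throughout, $0<\varepsilon\le1$, algorithms succeed with probability at least $2/3$, and constants in $O(\cdot)$ are absolute unless subscripted.

### 4.1 Restarts Solve the Problem in Polynomial Time

**Theorem 3 (Upper bound).** Let $\gamma=2\beta^2$, or $\gamma=\beta/2$ if $K$ is positive definite. An $\varepsilon$-optimal plan for the static problem can be found in time

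$$N^{O(1)}\,(2+\beta/\varepsilon)^{O(1+\gamma)}.$$

For the dynamic problem, the same time multiplied by $e^{O(\|V\|_\infty/\nu)}$ suffices to estimate $\min F$ within $\varepsilon$ and to build a sampler within total variation $\varepsilon$ of an $\varepsilon$-optimal path law.

The dynamic algorithm reads Brownian bridges at finitely many random times and integrates no SDE. Appendix A.4 gives the details.

### 4.2 Both Exponents Are Optimal

We use the randomized Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo et al., 2001): for some $s_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $C$ clauses in time $O(2^{s_0C})$.

**Theorem 4 (Matching lower bound).** Under ETH there are $c_0,\beta_0>0$ such that the following holds for each fixed $\beta\ge\beta_0$.

1. No algorithm estimates $\min F$ within $\varepsilon$ on all static instances with $|K|\le\beta$ in time $O_\beta\big((N/\varepsilon)^{c_0\beta^2}\big)$.
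2. For positive-definite $K$, no algorithm does so in time $O_\beta\big((N/\varepsilon)^{c_0\beta}\big)$.

Both statements also hold for dynamic instances with $\nu=\frac12$, $V=0$ and an explicit real-analytic $W$.

The proof, in Appendix A.5, uses the marginal constraints to store $\Theta(\log(1/\varepsilon))$ bits in each nonconvex direction. A Hadamard kernel supplies $\Theta(\beta^2)$ such directions.

### 4.3 Bounded Costs Give Polylogarithmic Dependence on Accuracy

The hard instances have transport costs that grow with $1/\varepsilon$. This growth is necessary. In this subsection we count real arithmetic operations, including elementary functions, and charge polynomial cost for a symmetric eigendecomposition.

**Theorem 5 (High-accuracy global solution).** If $\|c\|_\infty\le B$, an $\varepsilon$-optimal plan for the static problem can be found in time

$$N^{O(1)}\big(e^{B+\beta}\log(10/\varepsilon)\big)^{O(1+\beta^2)}.$$

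Entropic Gromov–Wasserstein alignment has $c=0$. For fixed diameters and any fixed positive regularization, it is therefore globally solvable in time $N^{O(1)}\mathrm{polylog}(1/\varepsilon)$, for arbitrary metrics.

**Corollary 2 (No curse of dimensionality).** In the setting of Theorem 2, $\min F$ can be estimated within $\varepsilon$ using $C(B,\beta)\,d\,\varepsilon^{-O(1)}$ operations, samples from the marginals, and evaluations of $V$ and $W$.

Appendix A.6 proves both statements.

## 5 CONCLUSION AND LIMITATIONS

Any fixed amount of noise makes the least-action problem with bounded interactions globally solvable in polynomial time. Under ETH, the degree of the polynomial grows quadratically with the ratio of interaction to noise, and linearly for positive-definite kernels.

These are worst-case results. The restart counts are impractical at the small noise levels used in some CCB experiments, and we report no experiments. The lower bound uses engineered kernels in high dimension, so particular physical kernels may be easier. The dynamic results require bounded potentials and do not cover untruncated quadratic or quartic ones. We do not know whether the rate in Theorem 2 is sharp, and we do not analyze the subsequent velocity and score regression.

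## A DERIVATIONS AND TECHNICAL DETAILS

### A.1 Proof of Proposition 1

Put $J(P)=\mathrm{KL}(P|R_0)+P(c)$. Up to a constant, the objective in (3) is a relative entropy. It is finite at $R_0\in\mathcal C$, and $\mathcal C$ is convex and closed in total variation. By Csiszár (1975, Theorems 2.1 and 2.2), $Q=S(L)$ exists, is unique, and satisfies

$$J(P)-K(L,P)\ \ge\ J(Q)-K(L,Q)+\mathrm{KL}(P|Q)\qquad(P\in\mathcal C).\tag{4}$$

**Minimizers.** A minimizing sequence for $F$ has bounded entropy. A subsequence of its densities therefore converges weakly in $L^1(R_0)$, and the limit lies in $\mathcal C$. The tensor squares also have bounded entropy and converge on rectangles, so they converge weakly in $L^1(R_0^{\otimes2})$. The interaction term thus converges. Since $J$ is lower semicontinuous, a minimizer $P^\star$ exists.

For $P\in\mathcal C$, convexity of $J$ gives

$$0\le F((1-s)P^\star+sP)-F(P^\star)\le s\,[J(P)-J(P^\star)-K(P^\star,P-P^\star)]+2\beta s^2.$$

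Letting $s\downarrow0$ shows that $P^\star=S(P^\star)$.

**Two inequalities.** Now let $P^\star$ be any stationary point. Write

$$Q=S(L),\quad \xi=L-P^\star,\quad \eta=Q-P^\star,\quad h=K(\xi,\cdot)-K(\xi,P^\star).$$

Then $P^\star(h)=0$ and $Q(h)=K(\xi,\eta)$. Inequality (4) at $P=P^\star$ rearranges to

$$F(Q)-F(P^\star)+\mathrm{KL}(P^\star|Q)\le K(\xi,\eta)-\tfrac12K(\eta,\eta).\tag{5}$$

Adding (4) at $P=P^\star$ to the corresponding inequality for $P^\star=S(P^\star)$ at $P=Q$ gives

$$\mathrm{KL}(P^\star|Q)+\mathrm{KL}(Q|P^\star)\le Q(h).\tag{6}$$

**General kernels.** The entropy inequality states that $Q(\lambda h)\le\mathrm{KL}(Q|P^\star)+\log P^\star(e^{\lambda h})$. Combining it with (6), for $\lambda=1$ and $\lambda=2$, yields

$$\mathrm{KL}(P^\star|Q)\le\log P^\star(e^h),\qquad Q(h)\le\log P^\star(e^{2h}).\tag{7}$$

If $L=0$, then $h$ has range at most $2\beta$, and Hoeffding's lemma bounds the first right-hand side by $\beta^2/2$.

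If $L$ is empirical, then for each fixed $\omega$, $h(\omega)$ is the average of $t$ independent centered variables of range at most $4\beta$. Hence $\mathbb Ee^{\lambda h(\omega)}\le e^{2\lambda^2\beta^2/t}$. By (7), Jensen's inequality and Fubini's theorem,

$$\mathbb E\,\mathrm{KL}(P^\star|Q)\le2\beta^2/t,\qquad\mathbb E\,Q(h)\le8\beta^2/t.$$

By (5) and Pinsker's inequality, $F(Q)-F(P^\star)\le Q(h)+\beta\,\mathrm{KL}(P^\star|Q)$. The right-hand side is nonnegative by (6), and its mean is at most $(4+\beta)2\beta^2/t$.

**Positive-definite kernels.** Since $K(\xi-\eta,\xi-\eta)\ge0$, the right-hand side of (5) is at most $\frac12K(\xi,\xi)$. For a global minimizer, both $F(Q)-F(P^\star)$ and $\mathrm{KL}(P^\star|Q)$ are nonnegative, so each obeys this bound. If $L=0$, then $K(\xi,\xi)\le\beta$. If $L$ is empirical, then

$$\mathbb EK(\xi,\xi)=\frac1t\Big(\int K(\omega,\omega)\,dP^\star-K(P^\star,P^\star)\Big)\le\frac\beta t.\qquad\square$$

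### A.2 Proofs of Theorem 1 and Corollary 1

Let $\mathsf A$ be the joint law of the $k$ batches in a run. Let $\mathsf G$ be the law under which all samples are independent draws from $P^\star$. Under both laws, define $Q_{s+1}=S(L_s)$. The chain rule and Proposition 1 give

$$\mathrm{KL}(\mathsf G|\mathsf A)=\sum_{s=0}^{k-1}2^s\,\mathbb E_{\mathsf G}\mathrm{KL}(P^\star|Q_s)\le\gamma+\sum_{s=1}^{k-1}2^s\frac{\gamma}{2^{s-1}}\le2\gamma k.$$

Let $E$ be either event in the theorem. Proposition 1 with $t=2^{k-1}$ and Markov's inequality give $\mathsf G(E)\ge\frac12$. Data processing applied to the indicator of $E$ gives

$$2\gamma k\ \ge\ \mathsf G(E)\log\frac1{\mathsf A(E)}-\log2.$$

Therefore $\mathsf A(E)\ge\frac14e^{-4\gamma k}\ge\frac14(2^k)^{-6\gamma}$.

For the corollary, take $\gamma=2\beta^2$ and the least $k\ge1$ with $2^k\ge16\beta^2/\delta^2$. By Pinsker's inequality, every stationary point satisfies

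$$\Pr\big(\|Q_k-P^\star\|_1\le\delta\big)\ge\tfrac14(2+32\beta^2/\delta^2)^{-12\beta^2}.\tag{8}$$

These events are disjoint for points more than $2\delta$ apart. $\square$

### A.3 Proof of Theorem 2

Here $\Lambda$ denotes a constant of size $e^{O(1+B+\beta)}$ that may change from line to line.

For a bounded cost, the Schrödinger system has potentials bounded by a constant multiple of the cost's sup norm. They can be chosen to satisfy the system at every point (Nutz, 2021, Section 4). For a probability measure $L$ on paths, apply this to the endpoint cost $-\log\mathbb B^z(e^{-c+K(L,\cdot)})$. We obtain

$$w_L(\omega):=\frac{dS(L)}{dR_0}(\omega)=e^{f(\omega_0)+g(\omega_1)-c(\omega)+K(L,\omega)}\in[1/\Lambda,\Lambda],$$

and $w_L$ has $R_0$-conditional mean one given any value of either endpoint.

Let $\widetilde P_L$ be the array $n^{-2}w_L(\omega_{ij})$. Let $\widehat S(L)$ be the static response to the field $K(L,\omega_{ij})$. The entries of $n^2\widehat S(L)$ also lie in $[1/\Lambda,\Lambda]$. Call $L$ *$\delta$-good* if:

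- every row and column sum of $\widetilde P_L$ is within $\delta/n$ of $1/n$;
- $|\widehat F(\widetilde P_L)-F(S(L))|\le\delta$, where (2) is evaluated on the possibly infeasible array.

**Good measures transfer the action.** We use a strong-convexity argument as in Rigollet & Stromme (2025). The function $u=\log(\widehat S(L)/\widetilde P_L)$ has the form $u'_i+u''_j$, and we choose $u'$ with mean zero. In $L^2$ of the uniform measures,

$$\|u\|_2^2/\Lambda\le(\widehat S(L)-\widetilde P_L)(u)\le\delta(\|u'\|_2+\|u''\|_2)\le2\delta\|u\|_2.$$

Thus $\|\widehat S(L)-\widetilde P_L\|_1\le\Lambda\delta$. Since $\widehat F$ is $\Lambda$-Lipschitz on arrays with densities in $[1/\Lambda,\Lambda]$,

$$|\widehat F(\widehat S(L))-F(S(L))|\le\Lambda\delta.\tag{9}$$

**All short lists are good.** Write $\omega_{ij}$ as the segment from $x_i$ to $y_j$ plus an independent centered bridge $\zeta_{ij}$. Fix a list of $t\le n$ index pairs, and let $L$ be the empirical measure of their paths.

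Condition on $x_i$ and on the variables defining $L$. All but at most $t$ of the terms $w_L(\omega_{ij})$ in row $i$ are then independent with mean one. If $\delta\ge\Lambda t/n$, Hoeffding's inequality bounds the failure probability for this row by $2e^{-n\delta^2/\Lambda}$. Columns are treated in the same way.

For the second condition, keep $L$ fixed and replace the at most $2t$ rows and columns meeting the list by fresh copies. This changes $\widehat F(\widetilde P_L)$ by at most $\Lambda t/n$ and makes the array independent of $L$. The new quantity has conditional mean within $\Lambda/n$ of $F(S(L))$. Changing one $x_i$ or $y_j$ changes it by at most $\Lambda/n$, and changing one $\zeta_{ij}$ changes it by at most $\Lambda/n^2$. McDiarmid's inequality gives the same failure bound.

These estimates also apply to a fixed minimizer $L=P^\star$ of $F$. There are $n^{2t}$ lists. So for $\delta=\Lambda\sqrt{t\log n/n}$, with probability at least $1-1/n$, all lists and $P^\star$ are $\delta$-good.

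**Conclusion.** Applying (9) to $P^\star$ gives $\min\widehat F\le\min F+\Lambda\delta$. Conversely, draw the list from a minimizer of $\widehat F$. Inequality (9) and Proposition 1 for the static problem give

$$\min F\le\mathbb E_LF(S(L))\le\mathbb E_L\widehat F(\widehat S(L))+\Lambda\delta\le\min\widehat F+\Lambda/t+\Lambda\delta.$$

Taking $t=\lceil(n/\log n)^{1/3}\rceil$ proves both claims. $\square$

### A.4 Proof of Theorem 3

Take the least $k\ge1$ with $4(4+\beta)\gamma2^{-k}\le\varepsilon/2$. By Theorem 1, among $O((2^k)^{6\gamma})$ runs there is an $\varepsilon/2$-optimal output with probability at least $0.9$. The total number of samples and responses is at most $T=(2+\beta/\varepsilon)^{O(1+\gamma)}$.

**Static instances.** Matrix scaling (Cohen et al., 2017), followed by rounding to the marginals, computes a response to entrywise relative accuracy $\tau$ in time polynomial in $N$, $\beta$ and $\log(1/\tau)$. For $\tau$ a sufficiently small inverse polynomial in $NT/\varepsilon$, the samples can be coupled to those of the exact algorithm with probability $0.99$, and all objective values are accurate to $\varepsilon/4$. Return the best plan. If $\beta\le\varepsilon/2$, it suffices to compute $S(0)$.

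**Dynamic instances.** Given a finite list $L$, set

$$U(t,x)=\frac1{2\nu}\Big(V(x)+\int W(x,\omega_t)\,L(d\omega)\Big),\qquad |U|\le B':=1+\beta+\frac{\|V\|_\infty}{2\nu}.$$

The conditional laws of $S(L)$ are $Z_{ij}^{-1}e^{\int U(t,\omega_t)dt}\,\mathbb B^{(x_i,y_j)}$, where $Z_{ij}$ normalizes. Its plan is the entropic plan for the cost $|x_i-y_j|^2/(4\nu)-\log Z_{ij}$.

We use the Poisson rejection step of Beskos & Roberts (2005). Propose a Brownian bridge and draw Poisson times of rate $2B'$. Pass each time $t$ independently with probability $(U(t,\omega_t)+B')/(2B')$, and accept if all times pass. Given the path, the acceptance probability is

$$e^{\int_0^1U(t,\omega_t)dt-B'}\ge e^{-2B'}.$$

Accepted paths thus have exactly the required conditional law. Any path, including one stored in $L$, is revealed only at requested times, by Gaussian conditioning.

Acceptance frequencies from $e^{O(B')}\tau^{-2}\log(N/\tau)$ trials per pair estimate all $\log Z_{ij}$ within $\tau$, except with probability $\tau$. This changes the value $\Phi(L)$ of (3) by at most $\tau$. It changes the plan by at most $\tau$ in $L^1$, because (4) and Pinsker's inequality give $\|Q-Q'\|_1^2\le\tau\|Q-Q'\|_1$.

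Finally, for $Q=S(L)$,

$$F(Q)=\Phi(L)+K(L,Q)-\tfrac12K(Q,Q).$$

The last two terms are means of bounded variables, obtained by sampling paths and a uniform time. Estimate $F(Q)$ within $\varepsilon/4$ for every run, and choose $\tau$ as a small inverse polynomial in $NT/\varepsilon$ to couple all draws to exact ones.

If $\beta\ge1$, the factors $e^{O(\beta)}$ and $\varepsilon^{-O(1)}$ are absorbed into $T^{O(1)}$. A smaller $\beta$ is an upper bound that may be raised to $1$, and the running time in the theorem is understood with this convention. $\square$

### A.5 Proof of Theorem 4

Fix a power of four $\kappa\ge4$ and put $k=\kappa/2$. Below, $\mathrm{poly}(M)$ has an absolute exponent and coefficients that may depend on $k$.

**Step 1: from a formula to few integer variables.** Given a 3-CNF formula with $C$ clauses, we construct

- an integer $M=O_k(2^{12C/k})$,
- sets $X_1,\dots,X_\kappa\subset\{0,\dots,M\}$,
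- an integer $k\times\kappa$ matrix $E$ with entries bounded by $M$,

such that the formula is satisfiable exactly when $Ex=0$ for some $x\in\prod_uX_u$.

Give each occurrence of a variable its own bit, and link consecutive occurrences by equality constraints. There are at most $3C$ equalities, and each clause meets at most six. Assign the clauses independently and uniformly to groups $u\in\mathbb Z_k$.

The size of a group has mean $C/k$. The number of equalities between two distinct groups has mean at most $6C/k^2$. Both have variance $O(C)$. By Chebyshev's inequality, with probability $1-O_k(1/C)$, every group has at most $2C/k$ clauses and every two groups share at most $b=\lceil12C/k^2\rceil$ equalities.

The numbers $p_j=1+(j+1)k!\,2^b$, for $0\le j<k$, are pairwise coprime and exceed $2^b$. Let $\bar p$ be their product, and read their indices modulo $k$. Enumerate the assignments of group $u$ that satisfy its clauses and internal equalities. Encode each as an integer $x_u\in[0,\bar p)$, as follows. For $v\ne u$, its residue modulo $p_{u+v}$ lists the bits of group $u$ on the equalities between $u$ and $v$, in an agreed order. Its residue modulo $p_{2u}$ is zero.

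These codes form the first $k$ sets. If one is empty, the formula is unsatisfiable. Otherwise it is satisfiable exactly when codes can be chosen with

$$x_u\equiv x_v\pmod{p_{u+v}}\qquad\text{for all }u,v.$$

Let $\iota_j\in[0,\bar p)$ be $1$ modulo $p_j$ and $0$ modulo the other moduli. By the Chinese remainder theorem, the conditions for one $u$ are equivalent to the single equation

$$\sum_v\iota_{u+v}x_v-x_u-\bar p\,z_u=0\qquad\text{for some }z_u\in\{0,\dots,k\bar p\}.$$

The $z_u$ are the other $k$ variables, and $M=k\bar p$. The construction takes time $\mathrm{poly}(M)$.

**Step 2: a transport block with prescribed wells.** On $[-\frac12,\frac12]$ define

$$H(m)=\sum_\pm\frac{1\pm m}2\log\frac{1\pm m}2,\qquad\chi(m)=2m^2-H(m).$$

Then $\frac83\le\chi''\le3$. For a set $Y=\{s_0<\dots<s_J\}$ in this interval, let $g$ be the piecewise linear interpolant of $\chi$ at $Y$. It is convex. On $[s_0,s_J]$, the difference $w=g-\chi$ vanishes on $Y$ and satisfies

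$$\operatorname{dist}(m,Y)^2\le w(m)\le\tfrac38\max_j(s_j-s_{j-1})^2.\tag{10}$$

For a large integer $\ell$, build a block as follows.

- There are columns $0,\dots,\ell$. Column $0$ has demand $(1-s_0)/2$, column $\ell$ has demand $(1+s_J)/2$, and the others have demand $1$.
- There are $\ell$ *long rows* of supply $1$. Row $i$ is joined to columns $i-1$ and $i$ at zero cost.
- There are $J$ *short rows*. Row $j$ has supply $(s_j-s_{j-1})/2$. It is joined to column $\ell$ at zero cost, and to column $0$ at cost $2\ell$ times the slope of $g$ on $[s_{j-1},s_j]$.

All other edges are forbidden for now. The interior demands force every long row $i$ to send $(1+m)/2$ to column $i$, for a common $m$. The short rows then send a total of $(m-s_0)/2$ to column $0$. So the feasible values are exactly $m\in[s_0,s_J]$. Since the slopes increase, the least cost for a given $m$ is $\ell(g(m)-g(s_0))$.

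The long rows contribute $\ell H(m)$ to $\sum p\log p$, where $p$ is the unnormalized flow. The short rows contribute at most $J$ in absolute value. Define $\sigma=1$ on long edges $(i,i)$, $\sigma=-1$ on long edges $(i,i-1)$, and $\sigma=0$ elsewhere. Then $\sum\sigma p=\ell m$.

Take $r$ disjoint blocks with sets $Y_1,\dots,Y_r$, and divide all masses by their total, which lies in $[r\ell,r\ell+r/2]$. Given a symmetric $r\times r$ matrix $A$ with $|A_{uv}|\le4$, put

$$K(e,e')=rA_{uv}\,\sigma(e)\sigma(e')$$

for edges $e,e'$ in blocks $u,v$, and set $K=0$ on forbidden edges. Then $|K|\le r\max|A_{uv}|$, and $K$ is positive definite if $A\succeq0$. Since $H+g_u=2m^2+w_u$, substitution in (2) gives

$$r(\min F-F_0)=\min_m\Big[\sum_uw_u(m_u)+\tfrac12m^\top(4I-A)m\Big]+O_r\Big(\frac{\max_u|Y_u|}{\ell}\Big).\tag{11}$$

Here $m_u$ ranges over the convex hull of $Y_u$. The constant $F_0$ is computed from the marginals, the total mass and the values $g_u(s_0)$.

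Forbidden edges can be given a finite cost $\Gamma$. Indeed, let $P^0$ be a plan avoiding them, and let a minimizer $P$ give them mass $\varrho$. When the remaining data have size $\mathrm{poly}(M)$, comparison with $P^0$ gives $\varrho\le\mathrm{poly}(M)/\Gamma$.

Decompose $P-P^0$ into alternating cycles whose signs agree with those of $P-P^0$. The cycles meeting forbidden edges have total weight at most $\varrho$. Deleting them gives an admissible plan within $\mathrm{poly}(M)\varrho$ of $P$ in $L^1$. Since $x\log x$ is $\frac12$-Hölder on $[0,1]$, some $\Gamma=\mathrm{poly}(M)$ preserves the minimum to any prescribed inverse-polynomial accuracy. Rounding the costs to rationals does the same.

**Step 3: the two kernels.** Set

$$Y_u=\frac{X_u}{2\kappa M},\qquad D=\frac{E^\top E}{\kappa^2M^2},\qquad\Psi(x)=\sum_{u\le\kappa}w_u(x_u)+\tfrac12x^\top Dx.$$

Then $0\preceq D\preceq I$ and $|D_{uv}|\le1/\kappa$. If the formula is satisfiable, $\min\Psi=0$.

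Otherwise, let $\bar x$ be a point of $\prod Y_u$ nearest to $x$. The vector $2\kappa ME\bar x$ is a nonzero integer vector. By (10) and Cauchy–Schwarz,

$$\frac1{2\kappa^2M^2}\le|D^{1/2}\bar x|\le|D^{1/2}x|+|x-\bar x|\le\sqrt{3\Psi(x)}.$$

Hence $\min\Psi\ge\Delta:=1/(12\kappa^4M^4)$.

*Positive-definite case.* Take $r=\kappa$ and $A=4I-D\succeq0$. The bracket in (11) equals $\Psi$, and $|K|\le4\kappa$.

*General case.* Add $\kappa$ blocks with variables $y_u$. Their sets are uniform grids on $[-\frac12,\frac12]$, of size $\mathrm{poly}(M)$, fine enough that their $w$-terms sum to at most $\Delta/4$. Let $\mathsf H$ be a normalized $\kappa\times\kappa$ Hadamard matrix, which is orthogonal with entries $\pm\kappa^{-1/2}$. Take $r=2\kappa$ and

$$A=\begin{pmatrix}-D&4\mathsf H^\top\\4\mathsf H&0\end{pmatrix}.$$

Then $|K|\le8\sqrt\kappa$, and the bracket in (11) is

$$\Psi(x)+2|y-\mathsf Hx|^2+\sum_{u\le\kappa}w_{\kappa+u}(y_u).$$

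The choice $y=\mathsf Hx$ is feasible because $|x|\le\frac12$. So the minimum is at most $\Delta/4$ for satisfiable formulas and at least $\Delta$ otherwise.

In both cases choose $\ell,\Gamma=\mathrm{poly}(M)$ so that all errors in (11) total at most $\Delta/10$. An estimate of $\min F$ within $\varepsilon=\Delta/(10r)$ then decides the formula, and $N/\varepsilon=\mathrm{poly}(M)$.

An algorithm with exponent $\alpha$ would thus decide satisfiability in time $2^{O((1+\alpha)C/k)}$, up to a factor independent of $C$. ETH forces $1+\alpha=\Omega(s_0k)$. For large $\beta$ we can choose $\kappa\ge\beta^2/256$ in the general case and $\kappa\ge\beta/16$ in the positive-definite case. This proves the static claims.

**Step 4: a dynamic realization.** Consider a static instance with $n$ rows and $n'$ columns. For $\Theta\ge\max(1,\|c\|_\infty)$, place its points in $\mathbb R^{n+n'}$ at

$$x_i=(\Theta e_i,\,0),\qquad y_j=(-c_{\cdot j}/\Theta,\ \Theta e_j).$$

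With $\nu=\frac12$ and $V=0$, the endpoint cost is $c_{ij}+\frac12|x_i|^2+\frac12|y_j|^2$. The last two terms add a known constant to $F$, which we discard.

Let $\lambda_{ij}(x)$ be the $i$th softmax weight of the first $n$ coordinates of $x$, times the $j$th softmax weight of the last $n'$. Define

$$W(x,x')=\sum_{ijkl}K_{ij,kl}\lambda_{ij}(x)\lambda_{kl}(x').$$

This kernel is real-analytic, bounded by $\beta$, and positive definite when $K$ is.

For a path from $x_i$ to $y_j$, put $q(\omega)=\int_0^1(1-\lambda_{ij}(\omega_t))\,dt\in[0,1]$. Under the Brownian bridge, coordinate $i$ exceeds each competitor in the first block by a Gaussian variable with mean at least $(1-t)\Theta-2$ and variance at most $\frac12$. In the second block the corresponding mean is $t\Theta$. Using $1-\mathrm{softmax}_i(x)\le\sum_{i'\ne i}e^{x_{i'}-x_i}$, we get

$$\mathbb B^z(q)\le\vartheta:=10(n+n')/\Theta.$$

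For a path law $P$ with plan $\pi$ and finite entropy,

$$\Big|F_{\rm dyn}(P)-F_{\rm stat}(\pi)-\sum_z\pi_z\mathrm{KL}(P^z|\mathbb B^z)\Big|\le2\beta P(q).$$

Choosing $P^z=\mathbb B^z$ gives $\min F_{\rm dyn}\le\min F_{\rm stat}+2\beta\vartheta$. In the other direction,

$$\mathrm{KL}(P^z|\mathbb B^z)-2\beta P^z(q)\ge-\log\mathbb B^z(e^{2\beta q})\ge-e^{2\beta}\vartheta.$$

For fixed $\beta$, some $\Theta=\mathrm{poly}(M)$ makes the two minima agree within $\varepsilon$. The gap in Step 3 absorbs this additional error. $\square$

### A.6 Proofs of Theorem 5 and Corollary 2

The restarts first locate a small neighborhood of a minimizer. Inside it, a Lyapunov–Schmidt reduction leaves an analytic function of at most $4\beta^2$ variables. Responses are computable to very high relative accuracy (Appendix A.4), and the argument needs only a feasible plan close to the minimizer, so we treat them as exact.

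**Uniform bounds.** Let $Q=S(L)$ for a plan $L$. The cross-ratios $Q_{ij}Q_{kl}/(Q_{il}Q_{kj})$ lie between $\theta:=e^{-4(B+\beta)}$ and $1/\theta$. Summing over $k,l$, as in Appendix A.5 of CCB, gives

$$\theta\le Q_{ij}/(a_ib_j)\le1/\theta.$$

Let $\mathcal T\subset L^2(Q)$ consist of the functions with zero conditional mean on every row and column, and let $\Pi$ be the orthogonal projection onto it. Write $u-\Pi u=f_i+g_j$. If $\mathsf M$ is the row-to-column Markov operator of $Q$, then

$$f+\mathsf Mg=\mathbb E[u|i],\qquad g+\mathsf M^*f=\mathbb E[u|j].$$

The operator $\mathsf M$ contracts oscillations by a factor $1-\theta$. Eliminating $g$ gives $\operatorname{osc}f\le4\|u\|_\infty/\theta$, and hence $\|\Pi\|_{\infty\to\infty}\le6/\theta$.

Let $K_Qu=K(uQ,\cdot)$ and $A=\Pi K_Q\Pi$. This self-adjoint operator has Hilbert–Schmidt norm at most $\beta$, and $\|A\|_{2\to\infty}\le6\beta/\theta$. It therefore has $r\le4\beta^2$ eigenvalues above $\frac12$. Their orthonormal eigenfunctions $\varphi_1,\dots,\varphi_r$ satisfy $\|\varphi_j\|_\infty\le12\beta/\theta$.

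Let $\Pi'$ project onto their orthogonal complement in $\mathcal T$. On that space $I-A\succeq\frac12I$, so $G=(I-A)^{-1}\Pi'$ is well defined and $\|G\|_{2\to2}\le2$. The identity $G=\Pi'+AG$ then bounds $G$ on $L^\infty$.

Put $g_0=\log(Q/(a\otimes b))+c-K(Q,\cdot)$. We can fix $\Lambda=e^{O(1+B+\beta)}\ge100$, independently of $Q$, that bounds all of

$$\beta,\qquad\|g_0\|_\infty,\qquad\|\Pi\|_{\infty\to\infty},\qquad\|G\|_{\infty\to\infty},\qquad\sum_j\|\varphi_j\|_\infty.$$

**Localization.** Let $P^\star$ be a global minimizer. By (8), among $\Lambda^{O(1+\beta^2)}$ runs, with probability $0.9$, one has $\|Q_k-P^\star\|_1\le\Lambda^{-7}$.

Along $L_s=(1-s)Q_k+sP^\star$, the derivative of $\log S(L_s)$ preserves the marginals. It also differs from $K(P^\star-Q_k,\cdot)$ by a row function plus a column function. It is therefore the projection of that field by the operator $\Pi$ associated with $S(L_s)$, and its sup norm is at most $\Lambda^{-5}$. Thus $Q=S(Q_k)$ satisfies

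$$P^\star=Q(1+u^\star),\qquad u^\star\in\mathcal T,\qquad\|u^\star\|_\infty\le\Lambda^{-4}.$$

**Reduction to $r$ variables.** Let $\psi(u)=(1+u)\log(1+u)-u-u^2/2$. For $u\in\mathcal T$ with $\|u\|_\infty<1$,

$$F(Q(1+u))-F(Q)=\langle g_0,u\rangle+\tfrac12\langle u,(I-A)u\rangle+Q(\psi(u)).\tag{12}$$

Write $u=z\cdot\varphi+v$ with $v=\Pi'u$. Stationarity in $v$ is the equation

$$v=-G\big(g_0+\psi'(z\cdot\varphi+v)\big).\tag{13}$$

Put $\rho=1/(16\Lambda)$. The coordinates of $u^\star$ solve (13), with $\|z^\star\|_\infty\le\Lambda^{-4}$ and $\|v^\star\|_\infty\le2\Lambda^{-3}$. It follows that $\|Gg_0\|_\infty\le\rho/2$. The algorithm discards every run that fails this last test.

For each remaining run, consider complex $z,v$ with $\|z\|_\infty\le\rho/\Lambda$ and $\|v\|_\infty\le\rho$. There $|u|\le2\rho$, so $|\psi'(u)|\le4\rho^2$ and $|\psi''(u)|\le4\rho$. The right-hand side of (13) therefore maps the $v$-ball into itself with Lipschitz constant at most $\frac14$.

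Its fixed point $v(z)$ is holomorphic, is real for real $z$, and is computed by a geometrically convergent iteration. For real $z$,

$$P(z)=Q\,(1+z\cdot\varphi+v(z))$$

is a feasible plan, as is the plan obtained from any iterate. In the successful run, uniqueness gives $P^\star=P(z^\star)$.

Rescale $z$ so that the polydisc has radius one. By (12), $f(z)=F(P(z))-F(Q)$ extends holomorphically to it with $|f|\le1$. The point $z^\star$ lies in the real cube $[-\frac12,\frac12]^r$.

**Global minimization of $f$.** If $r=0$, there is nothing to minimize. Otherwise interpolate $f$ in each variable at the $D$th roots of unity multiplied by $\frac12$. The Taylor coefficients of $f$ are bounded by one. The resulting real polynomial therefore differs from $f$ on the cube by at most

$$2\sum_{\alpha\in\mathbb N^r\setminus[0,D)^r}2^{-|\alpha|}\le2r\,2^{r-D}.$$

So $D=O(r+\log(10/\varepsilon))$ gives error at most $\varepsilon/10$.

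Feasibility of $s$ polynomial inequalities of degree at most $D'$ in $r$ real variables can be decided in $(sD')^{O(r)}$ arithmetic operations (Renegar, 1992). By Cauchy's estimates, $f$ is $O(r)$-Lipschitz on the cube. Bisection on the value and then on the coordinates finds an $\varepsilon/2$-minimizer in $(rD)^{O(r)}$ operations. Returning the best plan over all retained runs proves Theorem 5.

**Corollary 2.** Apply Theorem 2 with $n=e^{O(1+B+\beta)}\varepsilon^{-4}$. Replace the time integrals in $c_{ij}$ and $K_{ij,kl}$ by averages over $O_{B,\beta}(\varepsilon^{-2}\log n)$ common uniform times. The integrands are bounded in terms of $B$ and $\beta$; for $V$, the hypothesis on $c$ bounds its oscillation by $4\nu B$. By Hoeffding's inequality and a union bound, all entries are accurate to $\varepsilon/10$ with probability $0.99$.

Now apply Theorem 5. Since $(\log(10/\varepsilon))^{O(1+\beta^2)}\le C(\beta)/\varepsilon$, the total cost is $C(B,\beta)\,d\,\varepsilon^{-O(1)}$. $\square$
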